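# Sharp Label Complexity for Matched-Pair Experimental Design with Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An active matched-pair design narrows enrollment toward the patients who respond to a treatment, and it should do so without excluding any of them. Under bounded noise, Li, Dasarathy and Berisha (2025) obtain this guarantee at accuracy $\epsilon$ with a number of pairs of order $1/\epsilon$. We obtain the same guarantee with

$$
O\left(a^2\theta\left[\frac{d\log(1/\epsilon)}{\log(2\theta)}+L\log\frac L\delta\right]\right),\qquad L=\log_2\frac{2}{\theta\epsilon},
$$

pairs. Here $d$ is the VC dimension, $\theta\le1/\epsilon$ the disagreement coefficient, $a$ the noise parameter and $\delta$ the failure probability. The first term is smaller by a factor of order $\log^2\theta$ than the corresponding term for RobustCAL, which only learns a classifier. We also prove a lower bound for all designs. For $a\ge2$, large $\theta$, and small $\theta\epsilon$ and $\delta$, the two bounds agree up to a universal constant whenever $L\le d/\delta$.

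## 1 Introduction

In a matched-pair experimental design (MPED), two similar participants are randomized to opposite arms and their outcomes are compared. If few patients respond to the treatment, most pairs carry no evidence of its effect. Concentrating enrollment on responders saves pairs, but a region drawn too tightly understates who benefits.

Li, Dasarathy and Berisha (2025) address both concerns with *MPED-RobustCAL*. Their main result, Theorem 4.5, produces an enrollment region that contains the responder region $\Omega_\gamma$ and exceeds it by mass at most $\theta\epsilon$. At a fixed noise level, the number of pairs is

$$
O\left(\frac{P(\Omega_\gamma)}{\epsilon}\Big(d\log\theta+\log\frac1\delta\Big)+\theta\log\frac1\epsilon\Big(d\log\theta+\log\frac{\log(1/\epsilon)}{\delta}\Big)\right). \tag{1}
$$

The first term counts participants already known to respond, and rationing their enrollment removes it. The second term is the bound for RobustCAL itself, and it is the harder benchmark.

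**Related Work.** RobustCAL (Hanneke, 2014) descends from the algorithm of Balcan et al. (2006). Zhang and Chaudhuri (2014) replace $\theta$ by a smaller subregion coefficient $\varphi$, with a dimension term of order $\varphi d\log\varphi\log(1/\epsilon)$. Katz-Samuels et al. (2021) give instance-dependent bounds that recover the disagreement-based ones up to logarithmic factors. The lower bound of Raginsky and Rakhlin (2011) has order $a^2(d\log\theta+\theta\log(1/\delta))$, with $\theta$ measured at a single scale. It contains neither the product $\theta d$ nor the number of scales.

Hanneke and Yang (2015) give distribution-free bounds, up to logarithms, in terms of the star number, which can be infinite when $\theta$ is bounded. Hanneke (2025) removes $\theta$ from the leading term of the agnostic rate, which is polynomial in $1/\epsilon$. None of these results determines the optimal rate for given $\theta$ and $d$.

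Our design builds on several known ideas. Repeated querying is due to Kääriäinen (2006), and its simulation by cells of unlabeled points to Hanneke and Yang (2015). The weights and their potential function come from weighted majority voting and noisy binary search (Burnashev and Zigangirov, 1974; Littlestone and Warmuth, 1994; Nowak, 2011). The optimized sampling distributions and the confidence schedule are modeled on Zhang and Chaudhuri (2014). A logarithm in the denominator is known for *noise-free* exact learning, in terms of the extended teaching dimension (Moshkov, 1983; Hegedüs, 1995).

**In this paper**, we obtain such a saving under label noise, in terms of a coefficient that is local to the unknown target, and we show that no larger saving is possible. The contributions are:

- A design, *MPED-Audit*, with all the conclusions of Theorem 4.5 of Li et al. It removes the first term of (1) and moves $\log\theta$ to the denominator in the second (Theorem 4.4).
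- The same bound with $\varphi$ in place of $\theta$, which improves the dimension term of Zhang and Chaudhuri by a factor of order $\log^2\varphi$. The design needs to know neither coefficient.
- A lower bound in the Gaussian outcome model that matches in all five parameters, outside a regime of exponentially small $\theta\epsilon$ (Theorem 4.5).

## 2 Preliminaries

This section fixes the outcome model and the notation for classifiers.

### 2.1 Data model

Covariates are drawn independently from a distribution $P$ on $\mathcal X$. A participant with covariate $x$ in arm $A\in\{0,1\}$ has outcome

$$
Y^A(x)=A\Delta(x)+f(x)+E,\qquad E\sim\mathcal N(0,\sigma^2), \tag{2}
$$

with independent noise across participants. For a threshold $\gamma>0$, the target region is $\Omega_\gamma=\{x:\Delta(x)\ge\gamma\}$.

To *enroll* $x$ is to match it with a partner and assign the two to opposite arms by a fair coin. As in Li et al., matching is ideal, so both members have the same outcome distributions. The pair receives the label $Z=1$ if the treated outcome exceeds the control outcome by at least $\gamma$, and $Z=0$ otherwise.

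Put $\eta(x)=\Pr(Z=1\mid x)$. The outcome difference has law $\mathcal N(\Delta(x),2\sigma^2)$. Hence the Bayes classifier $q^*=\mathbf 1\{\eta\ge1/2\}$ is the indicator of $\Omega_\gamma$.

### 2.2 Classifiers and enrollment regions

Let $\mathbb C$ be a class of binary classifiers with VC dimension at most $d$, where $d\ge1$. We make the usual measurability assumptions. For nonempty $\mathcal C\subseteq\mathbb C$, let $\mathrm{DIS}(\mathcal C)$ be the set where two members differ and $\mathrm{POS}(\mathcal C)$ the set where all members equal 1. Write $B(q,r)=\{q'\in\mathbb C:P(q'\ne q)\le r\}$. Except in (1), all implicit constants are universal.

## 3 Problem Setup

The experimenter may screen any number of unlabeled participants at no cost and may enroll each at most once. The *label complexity* is the number of pairs enrolled. The aim is a region $\hat\Omega\supseteq\Omega_\gamma$ whose ratio

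$$
\mathcal R=P(\hat\Omega)/P(\Omega_\gamma)
$$

is close to 1. The enrolled pairs also feed a sequential test of $H_0:\Delta\equiv0$. Our guarantees on $\hat\Omega$ refer to a run that this test does not interrupt.

## 4 Matched-Pair Experimental Design with Audits

We first reduce the problem to a finite one, then describe the design and state its label complexity.

### 4.1 Finding $\Omega_\gamma$ with repeated labels

Let $J=\lceil\log_2(2/\epsilon)\rceil$. Draw an unlabeled *panel* of

$$
m=\big\lceil C_0\,(d+\ln(J/\delta))/\epsilon^2\big\rceil
$$

participants, where $C_0$ is a large universal constant. Let $\mu$ be the uniform distribution on the panel. Let $H$ be the finite set of labelings of the panel by $\mathbb C$, and let $h^*$ be the labeling by $q^*$.

**Proposition 4.1.** *Suppose $q^*\in\mathbb C$. For any integer $R$, unlabeled data alone suffice to select $R$ fresh participants for each panel member, called its replicates, with the following properties. Each replicate has marginal law $P$. With probability at least $1-\delta/4$, every replicate has the same value of $q^*$ as its panel member.*

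The proof, which follows the cell construction of Hanneke and Yang (2015), is in Appendix B.

A *vote* at a panel point $x$ enrolls $v$ unused replicates of $x$ and returns their majority label. Here $v$ is the least odd integer that is at least $28a^2$, and $a$ is the noise parameter of Assumption 4.3 below. A vote is *wrong* if it differs from $h^*(x)$.

### 4.2 The design

Every $h\in H$ has a weight $W(h)$, initially 1. Each vote halves the weights of the labelings that it contradicts.

> **Algorithm 1: MPED-Audit$(\epsilon,\delta,a,\gamma)$**
>
> Set $V_0=H$. For stages $j=0,\dots,J-1$:
>
> 1. Find the least integer $k_j\ge1$ for which some distribution $\nu_j$ on the panel satisfies
> $$\nu_j(h\ne h')\ge4^{-k_j}\quad\text{for all }h,h'\in V_j\text{ with }\mu(h\ne h')>2^{-j-1}.$$
> Set $\kappa_j=4^{k_j}$, $\ \ell_j=\lceil\ln(8(J-j)(J-j+1)/\delta)\rceil$ and $n_j=S_j=0$.
>
> 2. While $n_j<9\kappa_j(S_j+\ell_j)$:
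>    - **Balance.** While there is a panel point at which each of the two labels carries more than a fraction $2^{-k_j}$ of the weight of $V_j$, take a vote at such a point.
>    - **Predict.** Increase $n_j$ by one. Let $g_{j,n_j}$ be the weighted majority labeling of $V_j$.
>    - **Audit.** Draw $x\sim\nu_j$. Take votes at $x$ until those equal to $g_{j,n_j}(x)$ outnumber the others. If this has not happened after $k_j$ votes, end the audit with an *alarm* and increase $S_j$ by one.
>
> 3. Set
> $$V_{j+1}=\Big\{h\in V_j:\ \frac1{n_j}\sum_{s=1}^{n_j}\nu_j(h\ne g_{j,s})<\frac1{2\kappa_j}\Big\}.$$
>
> During stage $j$, follow each pair used in a vote by one *testing pair* drawn from $\hat\Omega_j$, if one is available. Return $\mathcal C_J$ and $\hat\Omega_J$.

**Notation in *MPED-Audit*.** The set $\mathcal C_j$ consists of the classifiers whose panel labeling lies in $V_j$. The enrollment region is $\hat\Omega_j=\mathrm{DIS}(\mathcal C_j)\cup\mathrm{POS}(\mathcal C_j)$. For $R$ we take the maximum of the bound (3) below over $\phi\in[1,1/\epsilon]$, rounded up. If some $V_j$ is empty or the replicates run out, the design stops and returns $\mathbb C$ and $\mathcal X$.

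**Why does *MPED-Audit* save pairs?** While the majority is too inaccurate to finish a stage, roughly one audit in $\kappa_j$, or more, lands on one of its mistakes. The other audits usually end after one vote. Balancing ensures that at a mistake the correct label has a share of at most $\kappa_j^{-1/2}$ of the weight. Confirming the mistake therefore multiplies the share of $h^*$ by a power of $\kappa_j$. That share starts at $1/|H|$ and cannot exceed 1. So if every $\kappa_j$ is about $\kappa$, only about $\log|H|/\log\kappa$ mistakes are confirmed over all stages together.

### 4.3 Label Complexity of *MPED-Audit*

**Definition 4.2.** The *disagreement coefficient* of $q$ is

$$
\theta_q=1\vee\sup_{r>0}\frac{P(\mathrm{DIS}(B(q,r)))}{r}.
$$

The *subregion coefficient* is $\varphi(\epsilon)=1\vee\sup_{r\ge\epsilon}\Psi(r)/r$, where

$$
\Psi(r)=\inf\big\{P(D):\ P(\{q\ne q^*\}\setminus D)\le r/32\ \text{ for all }q\in B(q^*,r)\big\}.
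$$

The choices $D=\mathrm{DIS}(B(q^*,r))$ and $D=\mathcal X$ show that $\varphi(\epsilon)\le\min\{\theta_{q^*},1/\epsilon\}$. The quantity $\varphi$ is a version of the coefficient of Zhang and Chaudhuri (2014), with a set in place of their randomized abstention rule.

**Assumption 4.3 (Bounded noise).** We have $q^*\in\mathbb C$ and $P(\Omega_\gamma)>0$. For some $a\ge1$, $|\eta(X)-1/2|\ge1/(2a)$ almost surely.

**Theorem 4.4.** *Let Assumption 4.3 hold and let $\epsilon,\delta\in(0,1/2]$. Fix any $\phi\in[\varphi(\epsilon),1/\epsilon]$ and put $L=\log_2(2/(\phi\epsilon))$. With probability at least $1-\delta$, MPED-Audit has the following properties.*

1. *For all $j\le J$, $q^*\in\mathcal C_j$ and $\Omega_\gamma\subseteq\hat\Omega_j$.*
2. *Every $q\in\mathcal C_J$ has $P(q\ne q^*)\le\epsilon$, and $\hat\Omega_J$ has $\mathcal R\le1+\theta_{q^*}\epsilon/P(\Omega_\gamma)$.*
3. *For a universal constant $C$, the number of pairs enrolled, testing pairs included, is at most*

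$$
Ca^2\phi\left[\frac{d\log(1/\epsilon)}{\log(2\phi)}+L\log\frac L\delta\right]. \tag{3}
$$

One may always take $\phi=\min\{\theta_{q^*},1/\epsilon\}$, which gives the bound in the abstract.

The next theorem applies even to designs that know $P$, use the real-valued outcomes, and return a region of arbitrary shape.

**Theorem 4.5.** *Let $d\ge1$, $a\ge2$, $\theta\ge2^{11}$, $0<\theta\epsilon\le2^{-10}$ and $0<\delta\le1/16$. Put $L=\log_2(2/(\theta\epsilon))$. There are a finitely supported $P$, a class $\mathbb C$ of VC dimension at most $d$ with $\theta_q\le\theta$ for all $q\in\mathbb C$, and for each $q\in\mathbb C$ a model (2) satisfying Assumption 4.3 with $q^*=q$, such that the following holds.*

*Suppose that in each of these models, with probability at least $1-\delta$, a design enrolls at most $n$ pairs and returns $\hat\Omega\supseteq\Omega_\gamma$ with $\mathcal R\le1+\theta\epsilon/P(\Omega_\gamma)$. Then, for a universal $c>0$,*

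$$
n\ge c\,a^2\theta\left[\frac{d\log(1/\epsilon)}{\log\theta}+L\log\frac{\min\{d,L\}}{\delta}\right]. \tag{4}
$$

The proofs are in Appendices C and D.

**Remark 4.6.** If $L\le d/\delta$, then $\log(L/\delta)\le2\log(\min\{d,L\}/\delta)$. Within the range of Theorem 4.5, the bound (3) with $\phi=\theta$ is therefore minimax optimal up to a universal constant whenever $\theta\epsilon\ge2^{1-d/\delta}$. For $d=10$ and $\delta=0.05$, this covers excess masses down to $2^{-199}$. Below that threshold a gap of at most $O(a^2\theta L\log L)$ remains, and we do not close it.

## 5 Instantiation of *MPED-Audit*

**Supply of replicates.** If the population offers many exact matches for each panel member, these serve as replicates. Proposition 4.1 shows that no such assumption is needed when screening is free. Its construction can, however, screen far more participants than RobustCAL does. Theorem 4.4 bounds the number of experiments and makes no claim about screening effort or running time.

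**Statistical validity.** The argument for Theorem 5.1 of Li et al. applies unchanged. Let $(X_i,Y_i,A_i)$ describe the first member of the $i$th pair. The betting test of Podkopaev and Ramdas (2023) rejects $H_0$ when

$$
\prod_{i\le n}\big(1+\lambda_i(2A_i-1)(2\bar q_i(X_i,Y_i)-1)\big)\ge1/\alpha,
$$

where $\lambda_i\in[-1,1]$ and the classifier $\bar q_i$ depend only on earlier pairs. Under $H_0$, the coin $A_i$ is independent of $(X_i,Y_i)$ and the past. The product is thus a nonnegative martingale, and Ville's inequality bounds the Type I error by $\alpha$.

## 6 Conclusion

Enclosing all responders has a worst-case dimension cost of order $a^2\theta d\log(1/\epsilon)/\log\theta$. *MPED-Audit* attains it while spending half of its pairs on ordinary enrollment from the current region. Two questions remain: the exact confidence term when $L$ is much larger than $d/\delta$, and the best rate when the unlabeled population is limited.

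## A Probabilistic Tools

We use three published results.

- **Uniform convergence** (Talagrand, 1994). Consider a family of sets with VC dimension at most $d$ and $m$ independent samples. With probability at least $1-\delta'$, all empirical frequencies are within $O(\sqrt{(d+\ln(1/\delta'))/m})$ of the true probabilities.
- **Sauer's lemma** (Sauer, 1972). Such a family has at most $\sum_{i\le d}\binom mi\le(em/d)^d$ traces on $m\ge d$ points.
- **Ville's inequality** (Ville, 1939). A nonnegative supermartingale with initial value $M_0$ ever reaches $M_0/\delta'$ with probability at most $\delta'$.

**Lemma A.1.** *Let $\xi_s\in[0,1]$ be adapted, with conditional means $p_s$ given the past, and let $\ell>0$. Each of the following holds for all $n$ simultaneously with probability at least $1-e^{-\ell}$:*

$$
\text{(i)}\ \ \sum_{s\le n}\xi_s\le2\sum_{s\le n}p_s+\ell,
\qquad
\text{(ii)}\ \ \sum_{s\le n}p_s\le2\Big(\sum_{s\le n}\xi_s+\ell\Big).
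$$

*Proof.* By convexity, $\mathbb E[e^{\lambda\xi_s}\mid\text{past}]\le\exp((e^\lambda-1)p_s)$. Apply Ville's inequality to $\exp(\lambda\sum\xi_s-(e^\lambda-1)\sum p_s)$ with $\lambda=1$ and with $\lambda=-1$. ∎

## B Proof of Proposition 4.1

Put $\zeta=\delta/(8m(R+1))$. Draw an auxiliary sample $U$ independently of the panel. By uniform convergence, we can choose its size so that, with probability at least $1-\delta/8$, every $q\in\mathbb C$ that agrees with $q^*$ on $U$ has $P(q\ne q^*)\le\zeta$.

Choose one representative classifier for each labeling of $U$ by $\mathbb C$. Partition $\mathcal X$ into the finitely many cells on which all representatives are constant. For each panel member in turn, screen fresh participants until $R$ of them fall in its cell, and take these as its replicates. Almost surely the cell has positive mass, so the screening ends. Given $U$, each of the $m(R+1)$ panel members and replicates has marginal law $P$.

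Let $q^\circ$ be the representative that agrees with $q^*$ on $U$. When $P(q^\circ\ne q^*)\le\zeta$, a union bound shows that $q^\circ=q^*$ at all $m(R+1)$ points except with probability $\delta/8$. Since $q^\circ$ is constant on cells, the claim follows. ∎

## C Proof of Theorem 4.4

### C.1 The panel

The set $V_j$ has $\mu$-diameter at most $r_j=2^{-j}$. This is trivial for $j=0$. For $h,h'\in V_{j+1}$, step 3 and the triangle inequality give $\nu_j(h\ne h')<1/\kappa_j$. Step 1 then forces $\mu(h\ne h')\le r_{j+1}$.

For $j<J$ we have $2r_j>\epsilon$, so $\Psi(2r_j)\le2\phi r_j$. Fix nonrandom sets $D_j$ with

$$
P(D_j)\le3\phi r_j,\qquad P(\{q\ne q^*\}\setminus D_j)\le r_j/16\quad\text{for all }q\in B(q^*,2r_j).
$$

Consider the family of sets $\{q\ne q^*\}$ with $q\in\mathbb C$, the $J$ families of sets $\{q\ne q^*\}\setminus D_j$, and the $J$ single sets $D_j$. Each family has VC dimension at most $d$. Since $r_J>\epsilon/4$, a large enough $C_0$ ensures that $|\mu-P|\le r_J/16$ on all these sets with probability at least $1-\delta/4$.

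From now on, condition on covariates for which this event and the event of Proposition 4.1 both hold. We may also assume that the noise bound holds at every replicate, since it does so almost surely.

**Lemma C.1.** *If $h^*\in V_j$, then $\mathcal C_j\subseteq B(q^*,2r_j)$. If also $j<J$, then $\kappa_j\le\min\{64\phi,2^{j+3}\}$.*

*Proof.* For $q\in\mathcal C_j$, we have $P(q\ne q^*)\le r_j+r_J/16\le2r_j$.

Now let $j<J$. Every $h\in V_j$ then has $\mu(\{h\ne h^*\}\setminus D_j)\le r_j/8$, and $\mu(D_j)\le4\phi r_j$. If $h,h'\in V_j$ satisfy $\mu(h\ne h')>r_j/2$, it follows that

$$
\mu(\{h\ne h'\}\cap D_j)>r_j/4.
$$

So $\mu(\cdot\mid D_j)$ separates every such pair with probability at least $1/(16\phi)$. The distribution $\mu$ separates every such pair with probability at least $2^{-j-1}$. Rounding up to a power of 4 gives the claim. If there is no such pair, then $\kappa_j=4$. ∎

Let $\kappa=4^k$ be the largest power of 4 not exceeding $64\phi$. Then $k_j\le k$ whenever $h^*\in V_j$. Also put

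$$
\ell=\ln(8/\delta),\qquad G=4\ln(8|H|/\delta).
$$

By Sauer's lemma and the inequality $d\ln(1+y/d)\le y$,

$$
G=O\big(d\log(1/\epsilon)+\log(1/\delta)\big). \tag{5}
$$

### C.2 Votes and audits

By Hoeffding's inequality, each vote is wrong with conditional probability at most $e^{-v/(2a^2)}\le e^{-14}<2^{-20}$, given the past. For the analysis, let any vote beyond the supply of replicates be answered correctly. We will show that no such vote is requested on the good event.

The probability that an audit lasts at least $i$ votes and at least half of its first $i$ votes are wrong is at most $2^i(2^{-20})^{i/2}=2^{-9i}$.

Call an audit a *hit* if its point $x$ has $g_{j,s}(x)\ne h^*(x)$. Call an alarm *true* if it occurs in a hit and *false* otherwise. The preceding estimate has two consequences.

- A hit ends without an alarm only if wrong votes outnumber correct ones at some time. So a hit raises an alarm with probability at least $1-\sum_{i\ge1}2^{-9i}>1/2$.
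- An audit in stage $j$ raises a false alarm with probability at most $2^{-9k_j}$.

Write $S_j=T_j+F_j$ for the split into true and false alarms.

### C.3 Four events

Each event below has probability at least $1-\delta/8$. Sequences that terminate are extended by zeros.

**Event $\mathcal E_1$: the target survives.** Given the history just before its point is drawn, the $s$th audit of stage $j$ raises an alarm with probability at least $\nu_j(g_{j,s}\ne h^*)/2$. By Lemma A.1(ii), except with probability $e^{-\ell_j}$, at the end of the stage

$$
\sum_{s\le n_j}\nu_j(g_{j,s}\ne h^*)\le4(S_j+\ell_j)\le\frac{4n_j}{9\kappa_j}<\frac{n_j}{2\kappa_j}.
$$

In that case step 3 retains $h^*$. Since $\sum_je^{-\ell_j}\le\delta/8$, we obtain an event $\mathcal E_1$ on which $h^*$ belongs to every $V_j$ that is constructed.

**Event $\mathcal E_2$: total progress is bounded.** Let $V$ be the current set $V_j$, and put

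$$
\Pi=\sum_{h\in V}W(h)/W(h^*).
$$

Just before vote $t$, taken at $x$, let $u_t$ be the fraction of the weight of $V$ on labelings with $h(x)\ne h^*(x)$. A correct vote multiplies $\Pi$ by $1-u_t/2$, and a wrong vote multiplies it by $1+u_t$. The expected multiplier is therefore at most $1-u_t/4$. Shrinking $V$ cannot increase $\Pi$.

Hence $\Pi\exp(\sum_tu_t/4)$ is a nonnegative supermartingale with initial value $|H|$. Let $\mathcal E_2$ be the event that it stays below $8|H|/\delta$. On $\mathcal E_1$ we have $\Pi\ge1$. So on $\mathcal E_1\cap\mathcal E_2$, at all times,

$$
\sum_tu_t\le G. \tag{6}
$$

**Event $\mathcal E_3$: few votes are wrong.** By Lemma A.1(i), for all $t$, at most $2^{-19}t+\ell$ of the first $t$ votes are wrong.

**Event $\mathcal E_4$: few alarms are false.** Give an audit in stage $j$ the score $\kappa_j/\kappa$ if it raises a false alarm and $\kappa_j\le\kappa$. Otherwise give it the score 0. The conditional mean of the score is at most $4^{k_j}2^{-9k_j}/\kappa\le2^{-7}/\kappa$.

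Let $\mathcal E_4$ be the event in Lemma A.1(i) for these scores. On $\mathcal E_1\cap\mathcal E_4$, after any number $n$ of audits,

$$
\sum_j\kappa_jF_j\le n/64+\kappa\ell. \tag{7}
$$

Together with the two events of Section C.1, all four events hold with probability at least $1-\delta$. Assume that they do.

### C.4 Counting pairs

Consider any moment outside an audit. Suppose that $t$ votes and $n=\sum_jn_j$ audits have been completed.

**Balancing votes.** Each has $u_t>2^{-k_j}\ge2^{-k}$, whichever label is correct. By (6), there are at most $2^kG$ of them.

**Votes in hits.** At the start of a hit, the labelings that are correct at $x$ hold at most a fraction $2^{-k_j}$ of the weight. A vote at most doubles this fraction. Before each of the at most $k_j$ votes of the audit, the fraction is thus at most $1/2$, so $u_t\ge1/2$. By (6), all hits together contain at most $2G$ votes.

A true alarm in stage $j$ uses exactly $k_j$ votes, so $\sum_jk_jT_j\le2G$. Since $4^i/i$ increases over the positive integers,

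$$
\sum_j\kappa_jT_j\le2G\kappa/k. \tag{8}
$$

**Audits.** The loop condition involves only integers, so $n_j\le9\kappa_j(S_j+\ell_j)$ throughout. Summing over the stages begun so far and using (7) and (8),

$$
n\le\frac{18G\kappa}{k}+\frac{9n}{64}+9\kappa\ell+9\sum_j\kappa_j\ell_j. \tag{9}
$$

Put $i=J-j$. Since $2^J<4/\epsilon$ and $2^L=2/(\phi\epsilon)$, Lemma C.1 gives $\kappa_j\le64\phi\min\{1,2^{L-i}\}$. As $L\ge1$,

$$
\sum_j\kappa_j\ell_j\le64\phi\sum_{i\ge1}\min\{1,2^{L-i}\}\Big\lceil\ln\frac{8i(i+1)}\delta\Big\rceil=O\Big(\phi L\log\frac L\delta\Big). \tag{10}
$$

**Votes in the remaining audits.** In an audit that is not a hit, correct votes exceed wrong votes by at most one. By $\mathcal E_3$, these audits contain at most $n+2(2^{-19}t+\ell)$ votes in total.

**Total.** Adding the three kinds of votes gives

$$
t\le(2^k+2)G+n+2^{-18}t+2\ell.
$$

We have $2^k\le\kappa/k$, $\kappa\le64\phi$ and $k\ge\log_4(16\phi)$. Together with (5), (9) and (10), this yields

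$$
t=O\left(\phi\left[\frac{d\log(1/\epsilon)}{\log(2\phi)}+L\log\frac L\delta\right]\right).
$$

This holds at every moment outside an audit, and each audit has between 1 and $k$ votes. The design therefore terminates. It enrolls at most $2vt$ pairs, which proves (3). By the choice of $R$, the replicates are not exhausted.

Part 1 of the theorem follows from $\mathcal E_1$, because $q^*\in\mathcal C_j$ implies $\Omega_\gamma\subseteq\hat\Omega_j$. For part 2, Lemma C.1 gives $\mathcal C_J\subseteq B(q^*,\epsilon)$. Hence $\hat\Omega_J\setminus\Omega_\gamma\subseteq\mathrm{DIS}(B(q^*,\epsilon))$, a set of mass at most $\theta_{q^*}\epsilon$. ∎

## D Proof of Theorem 4.5

We give one construction for each term of (4). Choosing the construction with the larger bound proves the theorem.

### D.1 Common setup

Put $\xi=\theta\epsilon$, and let $b$ be the largest power of 2 not exceeding $\theta/4$. Then $b\ge2^9$ and $b>\theta/8$.

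A run *succeeds* if $\hat\Omega\supseteq\Omega_\gamma$ and $P(\hat\Omega\setminus\Omega_\gamma)\le\xi$. We may assume that the design never exceeds $n$ pairs, by stopping it and returning $\mathcal X$ when it tries to. It still succeeds with probability at least $1-\delta$ for every target.

The covariate space consists of finitely many atoms, and both members of a pair lie in the same atom. For a target $q$, take

$$
f=0,\qquad\Delta=2\gamma q,\qquad\sigma=\gamma/(\sqrt2z),
$$

where $z$ is the standard normal quantile at $1/2+1/(2a)$. Then $q^*=q$ and $|\eta-1/2|=1/(2a)$.

Since $a\ge2$, we have $z<0.68$. The normal density exceeds $1/4$ on $[0,z]$, so $z\le2/a$. The Kullback–Leibler divergence between the outcomes of one pair under $q(x)=0$ and under $q(x)=1$ is, in either direction,

$$
I=2\gamma^2/\sigma^2=4z^2\le16/a^2.
$$

Unlabeled covariates carry no information about $q$.

We use the chain rule for divergence and the following consequence of data processing. For any two laws $\mathbb P,\mathbb Q$ and any event $\mathcal E$,

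$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(\mathcal E)\ln\frac1{\mathbb Q(\mathcal E)}-\ln2. \tag{11}
$$

### D.2 The dimension term

The target will be one path in each of $d$ trees. Tying the paths together by an error-correcting code keeps the disagreement coefficient independent of $d$.

**The code.** We use the Gilbert–Varshamov argument. Let $\mathsf K\subseteq\mathbb F_b^d$ be a maximal linear subspace whose nonzero words all have more than $d/4$ nonzero coordinates. By maximality, every vector is within Hamming distance $d/4$ of $\mathsf K$. A ball of that radius has at most $2^db^{d/4}\le b^{d/2}$ points. Hence $\dim\mathsf K\ge d/2$.

**The class.** Let $M=1+\lfloor\log_{2b}(2^{-10}/\xi)\rfloor$. Then

$$
\xi(2b)^M\le b/2^9,\qquad \log_\theta(1/\epsilon)\le2+\log_\theta(2^{-10}/\xi)\le3M. \tag{12}
$$

For $i\le d$, $1\le l\le M$ and $w\in\mathbb F_b^l$, create an atom $(i,w)$ of mass $(2b)^{-l}/d$. We view it as a node of depth $l$ in tree $i$. These atoms have total mass $1-2^{-M}$. The remaining mass goes to one atom on which every classifier is 0.

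For $y=(y^1,\dots,y^M)\in\mathsf K^M$, let $q_y$ equal 1 exactly on the $dM$ atoms $(i,(y_i^1,\dots,y_i^l))$. The index set $\mathsf K^M$ is a vector space of some dimension $N$, with $dM/2\le N\le dM$.

Two atoms of the same tree cannot be shattered. Either one is an ancestor of the other, and the descendant is positive only if the ancestor is, or they are never both positive. So the VC dimension is at most $d$.

To bound the disagreement coefficient, take a ball $B(q_y,r)$ with more than one member. Let $l$ be the least level at which the index of some member differs from $y$. That member differs from $q_y$ on two atoms of depth $l$ in each of more than $d/4$ trees. Thus $r\ge(2b)^{-l}/2$. All members share the first $l-1$ levels, so

$$
P(\mathrm{DIS}(B(q_y,r)))\le\sum_{t\ge l}b^{t-l+1}(2b)^{-t}\le2b(2b)^{-l}\le4br\le\theta r.
$$

**Lemma D.1.** *Let $y$ be uniform on $\mathsf K^M$. Consider a randomized procedure that makes at most $n_0=3bdM/2^9$ noiseless queries to $q_y$. The probability that it queries every positive atom is at most $e^{-3N}$.*

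*Proof.* Fix the internal randomness. A positive answer imposes linear equations on $y$. So the indices consistent with the positive answers received so far form an affine subspace. Call a positive answer *new* if it shrinks this subspace. There are at most $N$ new answers.

The set of times of new answers determines the whole run. Indeed, at any other time, the answer is 1 exactly when every index in the current subspace makes the queried atom positive. A run that queries every positive atom determines $y$. The fraction of indices with such a run is therefore at most

$$
b^{-N}\sum_{i\le N}\binom{n_0}i\le\Big(\frac{en_0}{bN}\Big)^N\le\Big(\frac{6e}{2^9}\Big)^N\le e^{-3N}.\qquad∎
$$

**From noiseless queries to pairs.** Put $s=1+\lfloor1/(4I)\rfloor$, so that $s\ge a^2/64$. Suppose that $n\le s\,bdM/2^9$.

Let $\mathbb P$ be the joint law of a uniform $y$ and the run of the design. Define $\mathbb Q$ in the same way, except that the first $s-1$ pairs at each atom are generated as if the atom were negative. Only pairs at the $dM$ positive atoms are affected. The chain rule gives

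$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le dM(s-1)I\le dM/4\le N/2.
$$

A run under $\mathbb Q$ can be simulated with at most $n/s\le bdM/2^9$ noiseless queries, by querying an atom when its $s$th pair is requested. After the simulation, query the tree atoms of $\hat\Omega$, stopping if the total reaches $n_0$.

If the run succeeds, $\hat\Omega$ contains all the positive atoms, of which there are $dM\le bdM/2^9$. By (12), it contains at most $\xi d(2b)^M\le bd/2^9$ negative tree atoms. So every positive atom is queried within the budget $n_0$.

Lemma D.1 now gives $\mathbb Q(\text{success})\le e^{-3N}$. By (11),

$$
\mathbb P(\text{success})\le\frac{N/2+\ln2}{3N}<\frac12,
$$

which is a contradiction. Hence $n>s\,bdM/2^9$. By (12), this is at least a universal constant times $a^2\theta d\log(1/\epsilon)/\log\theta$.

### D.3 The confidence term

**The class.** Put $K=\lfloor\log_2(1/(4\xi))\rfloor$ and $p=\min\{d,K\}$. Since $L\ge11$, we have $K\ge L/2$.

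For each $l=1,\dots,K$, create $b$ *ordinary* atoms of mass $2^{-l}/b$. The remaining mass goes to one atom on which every classifier is 1. The class has one classifier for each set of at most $p$ positive ordinary atoms, so its VC dimension is $p\le d$.

The disagreement region of a ball of radius $r$ contains only ordinary atoms of mass at most $r$. Their total mass is at most $2br$, so $\theta_q\le\theta$ for all $q$. Each ordinary atom has mass at least $4\xi/b$. A successful region therefore contains at most $b/4$ negative atoms.

**Change of measure.** Draw a uniform set $S$ of $p-1$ ordinary atoms, and then a uniform ordinary atom $x\notin S$. There are $bK-p+1\ge bK/2\ge b$ choices for $x$.

Let $\mathbb P$ be the joint law of $(S,x)$ and a run with target $S$. Let $\mathbb Q$ be the joint law when the target is $S\cup\{x\}$. Consider the event

$$
\mathcal E=\{S\subseteq\hat\Omega,\ x\notin\hat\Omega\}.
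$$

Under $\mathbb P$, the atom $x$ is independent of the run given $S$. Hence $\mathbb P(\mathcal E)\ge\frac34(1-\delta)>\frac12$. For the same reason, the expected number of pairs at $x$ is at most $2n/(bK)$. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le2nI/(bK)$.

Under $\mathbb Q$, given the target and the run, $x$ is uniform among the $p$ positive ordinary atoms. The event $\mathcal E$ requires that enclosure fails and that $x$ is the only one of these atoms missed. Hence $\mathbb Q(\mathcal E)\le\delta/p$.

By (11) and $\delta\le1/16$,

$$
\frac{2nI}{bK}\ge\frac12\ln\frac p\delta-\ln2\ge\frac14\ln\frac p\delta\ge\frac18\ln\frac{\min\{d,L\}}{\delta}.
$$

Since $I\le16/a^2$, $b>\theta/8$ and $K\ge L/2$, the number $n$ is at least a universal constant times $a^2\theta L\log(\min\{d,L\}/\delta)$. Together with Section D.2, this proves (4). ∎
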